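# Exact noise threshold for linear-rate reverse reconciliation with product inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reverse key-distillation capacity of a phase-insensitive Gaussian channel, i.e., the best asymptotic key rate attainable with product inputs and a *single* feedback message. For a thermal-loss channel with fixed input-referred excess noise, we prove that this capacity is linear in the transmission $\tau\to0$ if and only if the noise is below one shot-noise unit, half of the entanglement-breaking value. Above this threshold it is $O(\tau^2\log^2(1/\tau))$, for single-mode inputs of any shape and energy and for any collective receiver. The matching protocol, built on a recent positivity theorem for the quantum capacity, also gives a key at noise levels where Gaussian product inputs give none.

---

Reverse reconciliation [1] is what carries continuous-variable quantum key distribution over long distances. Bob's data fix the key, and the classical communication (CC) goes from him to Alice. Pirandola, García-Patrón, Braunstein and Lloyd [2] turned this procedure into two capacities, both assisted by a single feedback CC. The reverse secret-key capacity $K_\blacktriangleleft$ allows arbitrary inputs, while the reverse key-distillation capacity $K^\otimes_\blacktriangleleft$ allows product inputs. For Gaussian channels they gave two lower bounds on $K^\otimes_\blacktriangleleft$. Under pure loss, the first is linear in the transmission at long distance and is optimal even among two-way protocols [3]. With any fixed excess noise, however, both vanish beyond a finite distance.

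Trusted noise, optimized Gaussian measurements [4] and quantum scissors [5] improve the performance, and dual-rail single photons keep a linear rate when the noise is small [6]. With two-way CC, a key exists up to the entanglement-breaking limit of two shot-noise units [7]. In the opposite direction, symmetric extensions limit one-way protocols whose signal states are prescribed [8] or Gaussian [9]. These limits leave room for better non-Gaussian inputs.

In this paper we optimize over all product inputs and all receivers. We show that the rate stays linear at high loss exactly when the excess noise is below one shot-noise unit. This value appeared in Ref. [1] as the tolerance of the squeezed-state protocol against individual attacks. Here it is attained against an eavesdropper holding the whole environment, and no product-input reverse protocol can keep a linear rate beyond it. The main tool is a sharp extension theorem for the vacuum and one-photon part of the output, valid for every single-mode input.

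Let us fix the setting. Alice prepares $\Phi^{\otimes n}$, with $\Phi_{AA'}$ pure, and sends each mode $A'$ through a known memoryless channel. Bob measures all his outputs $B^n$ jointly and broadcasts one message. Eve holds the environment $E^n$ and the message. The highest asymptotic key rate is $K^\otimes_\blacktriangleleft$. There is no energy constraint, and trusted noise and postselection by Bob are included.

We write $\mathcal G_{\tau,\nu}$ for the phase-insensitive Gaussian channel of transmission $\tau>0$ that maps the vacuum to a thermal state with $\nu\ge\max\{0,\tau-1\}$ photons. Up to unitaries, this covers every one-mode Gaussian channel with $0<\tau\ne1$. The scaled thermal noise of Ref. [2] is $\varepsilon=2\nu-2\max\{0,\tau-1\}$. For $\tau<1$, the input-referred excess noise is $\xi=2\nu/\tau$. Our first result is that, *for every $\tau>0$,*

$$K^\otimes_\blacktriangleleft(\mathcal G_{\tau,\nu})>0\qquad\text{if}\qquad\varepsilon<\sqrt{1+\tau^2}-|1-\tau| .\tag{1}$$

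Our main result is that, *for fixed $\xi\ge0$ and $\tau\to0$,*

$$K^\otimes_\blacktriangleleft(\mathcal G_{\tau,\xi\tau/2})=\begin{cases}\Theta(\tau),&\xi<1,\\ O(\tau^{6/5}\log(1/\tau)),&\xi=1,\\ O(\tau^{2}\log^2(1/\tau)),&\xi>1,\end{cases}\tag{2}$$

*with constants depending only on $\xi$.*

We call a positive operator on $AB$ *extendible* if it is both the $A_1B$ and the $A_2B$ marginal of a positive operator on $A_1A_2B$, or a trace-norm limit of such operators. Extendible operators form a convex cone, which contains the product operators and is preserved by filters on $B$. An extendible state gives no key in reverse reconciliation, since Eve can reproduce Alice's correlations with Bob [8].

A Gaussian state is extendible if its covariance matrix satisfies $V_{AB}\ge0_A\oplus i\Omega_B$, where $\Omega_B$ is the symplectic form [9]. The channel adds the variance $\varepsilon+|1-\tau|$, so Gaussian inputs are useless for $\varepsilon\ge1-|1-\tau|$. This restricts all the rates of Refs. [2,4] based on reverse reconciliation. Equation (1) passes this limit at every transmission, including the whole range $\tau\ge2$.

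Both results depend on a single channel parameter. Put $G=1+\nu$, $\alpha=1-\tau/G$, $\beta=\nu/G$ and $c=\sqrt\tau/G$. The channel is a pure loss of transmission $\tau/G$ followed by a quantum-limited amplifier of gain $G$. In the number basis this gives

$$\sum_{j,k}|j\rangle\langle k|\otimes\mathcal G_{\tau,\nu}(|j\rangle\langle k|)=G^{-1}e^{c\,\hat a^\dagger\hat b^\dagger}\big(\alpha^{\hat a^\dagger\hat a}\otimes\beta^{\hat b^\dagger\hat b}\big)e^{c\,\hat a\hat b}.\tag{3}$$

The parameter is

$$\kappa:=\frac{\alpha\beta}{c^2}=\frac{\nu(1+\nu-\tau)}{\tau}=\frac{\varepsilon(\varepsilon+2|1-\tau|)}{4\tau}.$$

The condition in Eq. (1) reads $\kappa<1/2$, and $\kappa\to\xi/2$ at high loss. Bob can always add noise, so $K^\otimes_\blacktriangleleft$ is nonincreasing in $\nu$ and we may assume $\kappa>0$.

For an operator $f$ from Fock space to Alice's space, with $\mathrm{Tr}f(1+\hat n)f^\dagger<\infty$ and $\hat n=\hat a^\dagger\hat a$, define

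$$\omega_\kappa(f):=\begin{pmatrix}ff^\dagger&f\hat af^\dagger\\ f\hat a^\dagger f^\dagger&f(\hat n+\kappa)f^\dagger\end{pmatrix},$$

where the blocks refer to Bob's states $|0\rangle$ and $|1\rangle$. Any input has the form $|\Phi\rangle=\sum_jh|j\rangle\otimes|j\rangle$ with $\mathrm{Tr}\,h^\dagger h=1$. Let $P$ project Bob's mode onto at most one photon, and let $D_\lambda=\mathrm{diag}(1,\sqrt\lambda)$ act on that subspace. By Eq. (3), the output $\rho_{AB}$ satisfies

$$P\rho P=D_\lambda\,\omega_\kappa(f)\,D_\lambda,\qquad f=G^{-1/2}h\,\alpha^{\hat n/2},\qquad\lambda=c^2/\alpha .\tag{4}$$

We first construct the protocol. We use the theorem that a one-mode Gaussian channel has positive quantum capacity if and only if it is not antidegradable [10,11]. For $\mathcal G_{\tau',\nu'}$ this means $\nu'<\tau'-1/2$. We also borrow two ideas: reading a shared Gaussian state as a channel from Bob to Alice [12], and spreading a mode over many qubits [11,13].

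Fix $0<\kappa<1/2$. Choose $\tau'\ge1$ with $\frac12-\frac1{4\tau'}>\kappa$, and choose $\nu'$ so that $\mathcal G'=\mathcal G_{\tau',\nu'}$ has parameter $\kappa$. The parameter increases with $\nu'$ and equals $\frac12-\frac1{4\tau'}$ at $\nu'=\tau'-\frac12$. Hence $\mathcal G'$ has positive quantum capacity. There is therefore a pure state of a qubit $B'$ and finitely many input modes such that $H(B'|\text{output})<0$. Since $B'$ is a qubit, this conditional entropy is continuous in trace norm [14]. We may thus assume that the state contains at most $k$ photons, for some finite $k$.

Now spread each input mode evenly over $j$ modes with a passive interferometer. The conditional entropy is unchanged, because $\mathcal G'^{\otimes j}$ commutes with the interferometer. Two photons share a mode with probability at most $\binom k2/j$. For large $j$ we can remove these components and keep the conditional entropy negative. This leaves a code on some number $L$ of modes, each holding at most one photon.

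Equation (3) is symmetric under exchanging the two modes together with $\alpha$ and $\beta$. The Choi operator of $\mathcal G'$ on the inputs $|0\rangle,|1\rangle$ is therefore $D_{\lambda'}\omega_\kappa(f')D_{\lambda'}$, with $f'\propto\beta'^{\,\hat n/2}$ and $\lambda'>0$. Its output mode plays the role of Alice. Consequently, there is a contraction $R$ from $L$ qubits to $B'$ such that

$$R\,\omega_\kappa(f')^{\otimes L}R^\dagger\tag{5}$$

has $H(B'|A^L)<0$ after normalization. By continuity, this stays true when $f'$ is replaced by a sufficiently large photon-number truncation $f_0$. The objects $L$, $R$ and $f_0$ depend only on $\kappa$.

Over any actual channel with parameter $\kappa$, Alice uses the input

$$h=Z^{-1/2}f_0\,\alpha^{-\hat n/2},\qquad Z=\mathrm{Tr}f_0\alpha^{-\hat n}f_0^\dagger .$$

Her Schmidt coefficients form a truncated geometric sequence, which may be increasing. Bob applies the filter $\min\{1,\sqrt\lambda\}D_\lambda^{-1}P$ to each output. By Eq. (4), he obtains the normalized state $\omega_\kappa(f_0)$ with probability

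$$p_{\rm s}=\min\{1,\lambda\}\,\frac{\mathrm{Tr}\,\omega_\kappa(f_0)}{GZ}.$$

He groups the successful outputs into $L$-tuples, applies the filter $R$, and runs the Devetak–Winter protocol [15] on the surviving copies. All his announcements fit into one final message. The rate is $p_{\rm s}$ times a positive constant depending only on $\kappa$, which proves Eq. (1).

For $\xi<1$, fix $\kappa\in(\xi/2,1/2)$ and let Bob add noise to reach this value. As $\tau\to0$ we have $G\to1$, $\alpha\to1$ and $\lambda/\tau\to1$, so that $p_{\rm s}=\Theta(\tau)$. Grouping the outputs *after* the first filter is what avoids a cost $\tau^L$. Together with the upper bound $-\log(1-\tau)$ [3], this proves the first line of Eq. (2).

We now turn to the converse. Its basis is the following extension theorem:

$$\textit{the operator }\ \omega_{1/2}(f)\ \textit{ is extendible for every }f.\tag{6}$$

Adding a product operator gives the same conclusion for all $\kappa\ge1/2$. The protocol above shows that the constant $1/2$ cannot be lowered.

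To prove (6), we may assume by truncation that $f$ vanishes on all but finitely many number states, so that $A$ is finite dimensional. The case $\dim A=1$ is trivial. By convex duality, we must show that $\mathrm{Tr}\,W\omega_{1/2}(f)\ge0$ for every Hermitian $W$ with $W_{A_1B}+W_{A_2B}\ge0$. Adding an arbitrarily small multiple of the identity, we may assume this sum strictly positive. Write

$$W=\begin{pmatrix}W_{00}&C^\dagger\\ C&M\end{pmatrix}.$$

Then $M>0$. We work in its eigenbasis $|k\rangle$, with eigenvalues $\mu_k$.

For a coherent state $|z\rangle$, put $\psi=f|z\rangle$ and $v=|0\rangle+z^*|1\rangle$. The components of $\psi$ are $\psi_k=e^{-|z|^2/2}F_k(z)$, with $F_k$ polynomials. After an arbitrarily small change of $f$, they are all nonzero and have no common root. Away from their finitely many roots, define

$$q_k=|\psi_k|^2,\qquad q=\sum_kq_k,\qquad m=\sum_k\mu_kq_k,\qquad p_k=\frac{\mu_kq_k}{m},$$

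$$y_k=z^*+\frac{(CF)_k}{\mu_kF_k},\qquad s_k=\partial_z\ln q_k=\frac{F_k'}{F_k}-z^*,\qquad s=\sum_kp_ks_k=\partial_z\ln m .$$

Antinormal ordering gives $\omega_1(f)=\int|\psi v\rangle\langle\psi v|\,d^2z/\pi$, and hence

$$\mathrm{Tr}\,W\omega_{1/2}(f)=\int\Big[\langle\psi v|W|\psi v\rangle-\frac m2\Big]\frac{d^2z}{\pi}.\tag{7}$$

Evaluate $W_{A_1B}+W_{A_2B}\ge0$ on the vector

$$\psi\otimes\psi\otimes v-\sum_{k,l}\psi_k\psi_l\,\frac{\mu_ky_k+\mu_ly_l}{\mu_k+\mu_l}\,|k,l,1\rangle .$$

Since $\langle k,1|W|\psi v\rangle=\mu_ky_k\psi_k$, the result is

$$\langle\psi v|W|\psi v\rangle\ge m\,\mathcal S,\qquad\mathcal S:=\frac1{2mq}\sum_{k,l}q_kq_l\,\frac{|\mu_ky_k+\mu_ly_l|^2}{\mu_k+\mu_l}.\tag{8}$$

The inequality $\mathcal S\ge1/2$ can fail at individual points, so we correct it by a total derivative. Consider

$$\mathcal J:=m\sum_{k,l}p_kp_l\,\frac{\mu_k}{\mu_k+\mu_l}\,(2y_k+s_k).$$

Each $mp_k(2y_k+s_k)$ is $e^{-|z|^2}$ times a polynomial in $z,z^*$. Each $p_l$ is a smooth rational function whose denominator is bounded away from zero. Thus $\mathcal J$ is smooth on the whole plane and decays rapidly with its derivatives, so $\int\partial_{z^*}\mathcal J\,d^2z=0$. We also have

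$$\partial_{z^*}(2y_k+s_k)=1,\qquad\partial_{z^*}\ln(mp_kp_l)=(s_k+s_l-s)^*,\qquad\sum_{k,l}\frac{p_kp_l\,\mu_k}{\mu_k+\mu_l}=\frac12 .$$

It follows that $\mathrm{Re}\,\partial_{z^*}\mathcal J=m(\frac12+\mathcal D)$, where

$$\mathcal D:=\mathrm{Re}\sum_{k,l}p_kp_l\,\frac{\mu_k}{\mu_k+\mu_l}\,(2y_k+s_k)(s_k+s_l-s)^* .$$

Equations (7) and (8) now give $\mathrm{Tr}\,W\omega_{1/2}(f)\ge\int m(\mathcal S+\mathcal D)\,d^2z/\pi$. It remains to show that $\mathcal S+\mathcal D\ge0$ at each point.

Fix $z$ and introduce the following functions of $t\ge0$:

$$r=\sum_kp_ke^{-\mu_kt},\qquad Y=\sum_kp_ky_ke^{-\mu_kt},\qquad X=\sum_kp_k(s_k-s)e^{-\mu_kt},$$

$$w_k=p_k\mu_ke^{-\mu_kt},\qquad\zeta=\frac1q\sum_kq_ke^{-\mu_kt}.$$

They satisfy $r(0)=\zeta(0)=1$, $X(0)=0$ and

$$\sum_kw_k=-\dot r,\qquad\sum_kw_ky_k=-\dot Y,\qquad\sum_kw_ks_k=-\dot X-\dot rs,\qquad\dot\zeta=-\frac mq\,r .$$

Moreover $\zeta\ge r$ by Chebyshev's sum inequality, because $e^{-\mu t}$ decreases with $\mu$. Insert $(\mu_k+\mu_l)^{-1}=\int_0^\infty e^{-(\mu_k+\mu_l)t}dt$ in $\mathcal S$, and use

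$$\sum_kw_k|y_k-Y/r|^2=\sum_kw_k|y_k|^2+\frac{d}{dt}\frac{|Y|^2}{r}.$$

We obtain

$$\begin{aligned}\mathcal S&=\int_0^\infty\Big[\zeta\sum_kw_k|y_k|^2+\frac mq|Y|^2\Big]dt\\&=|Y(0)|^2+\int_0^\infty\zeta\sum_kw_k|y_k-Y/r|^2\,dt\\&\ge|Y(0)|^2+\int_0^\infty r\sum_kw_k|y_k-Y/r|^2\,dt=:\mathcal S_0 .\end{aligned}$$

The same substitution gives $\mathcal D=\mathrm{Re}\int_0^\infty\sum_kw_k(2y_k+s_k)(rs_k+X)^*dt$. These two expressions add up to a sum of squares:

$$\mathcal S_0+\mathcal D=\int_0^\infty r\sum_kw_k\Big|y_k-\frac Yr+s_k-\frac s2\Big|^2dt+\Big|Y(0)+\frac s2\Big|^2+\frac{|s|^2}{8}.\tag{9}$$

To check Eq. (9), subtract $\mathcal S_0$ from its right side and expand. The terms containing $y$ are

$$2\,\mathrm{Re}\int_0^\infty\Big[r\sum_kw_ky_ks_k^*+Y\dot X^*+\frac{s^*}{2}\frac{d(rY)}{dt}\Big]dt+\mathrm{Re}\,Y(0)s^* .$$

The last two terms cancel, and $\int Y\dot X^*=-\int\dot YX^*$. This leaves exactly the terms of $\mathcal D$ containing $y$. Using $\int r\dot r=-\frac12$, $\mathrm{Re}\int\dot XX^*=0$ and $\int\dot rX=-\int r\dot X$, the other terms on each side reduce to

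$$\int_0^\infty\Big[r\sum_kw_k|s_k|^2+\mathrm{Re}\,rs\dot X^*\Big]dt .$$

This proves Eq. (9), and with it the theorem (6).

One consequence is immediate. Suppose that Bob starts by applying $P$ to each mode and publicly discards the modes on which it fails. For $\kappa\ge1/2$, the remaining states are extendible whatever $\Phi$ is. For such one-photon receivers, Eq. (1) is therefore the exact security threshold at every transmission.

A general receiver can also use the coherence between the vacuum and the two-photon sector. Its amplitude can be of order $\tau$, or larger for bright inputs, so it cannot simply be neglected. To control it we use a single-letter bound of the symmetric-side-channel type [17]. Take a state $\rho_{AB}$ with purifying system $E$, and an instrument $B\to UT$ with $U$ classical and finite and $T$ quantum. Put

$$\phi(\rho):=H(U|ET)-H(U|AT),$$

and let $\Gamma(\rho)$ be the supremum of $\phi(\rho)$ over instruments.

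If $U$ is Bob's key and $T$ his message, secrecy and reliability bound the key length by $H(U|E^nT)-H(U|A^nT)+o(n)$. This difference telescopes into

$$\sum_{i=1}^n\big[H(U|E_iT_i)-H(U|A_iT_i)\big],\qquad T_i=TA_{<i}E_{>i}.$$

For product inputs, $UT_i$ is generated from $B_i$ by an instrument. Hence

$$K^\otimes_\blacktriangleleft\le\sup_\Phi\Gamma(\rho_{AB}).\tag{10}$$

For a fixed instrument, $\phi$ is continuous in trace norm, by Uhlmann's theorem and Ref. [14]. Extend it homogeneously to positive operators, and let $g(x)=(x+1)\log(x+1)-x\log x$, in bits. We need three properties.

(a) We have $\phi(\sigma)\le0$ for extendible $\sigma$. This follows from data processing.

(b) If $\sigma\ge0$ has trace $t$ and $\mathrm{Tr}\,\sigma\hat n_B\le x$, then $|\phi(\sigma)|\le2t\,g(x/t)$, a bound that increases with $t$. Indeed, for a state, $\phi=I(U{:}A|T)-I(U{:}E|T)$ and both terms lie in $[0,2H(B)]$.

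(c) The function $\phi$ is convex. For a state $\rho$ and an operator $\Delta\ge0$, it satisfies

$$\phi(\rho)+\phi(\Delta)\le\phi(\rho+\Delta)+3g(\mathrm{Tr}\,\Delta).$$

To see (c), purify a mixture as $\sum_i\sqrt{p_i}\,|\Psi_i\rangle|i\rangle_J|i\rangle_{J'}$. Then

$$\sum_ip_i\phi(\rho_i)-\phi\Big(\sum_ip_i\rho_i\Big)=I(U{:}J'|EJT)+I(U{:}J|AT),$$

which lies between $0$ and $3H(\{p_i\})$.

We next remove the dependence on the input energy. By monotonicity we may take $1\le\xi\le2$. For $N\ge1$, factor the channel as a beam splitter of transmission $N/(N+1)$ followed by $\mathcal G_{\tau_1,\nu}$, where $\tau_1=\tau(1+1/N)$. Imagine heterodyning the reflected beam, with outcome $z$. This writes $\rho_{AB}$ as a mixture of outputs $\rho^z$ of $\mathcal G_{\tau_1,\nu}$ on pure inputs. By convexity, $\Gamma(\rho_{AB})\le\mathbb E\,\Gamma(\rho^z)$.

Displace each of these inputs by $-\sqrt N z$. This only displaces Bob's mode, so $\Gamma(\rho^z)$ is unchanged. If the original input is a coherent state $|\gamma\rangle$, then $z=\gamma/\sqrt{N+1}+z_0$ with $z_0$ a standard complex Gaussian, and the displaced input is $|-\sqrt Nz_0\rangle$, independently of $\gamma$. By linearity, *the average displaced input is the thermal state with $N$ photons, whatever Alice sends.* For small $\tau$, the parameters of $\mathcal G_{\tau_1,\nu}$ satisfy

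$$\lambda_1=O(\tau),\qquad\frac\xi2\,\frac{N}{N+1}\,(1-\tau_1)\le\kappa_1\le1 .\tag{11}$$

Let $\rho$ be one of the displaced outputs, and let $f$ be its operator in Eq. (4). Let $P_0,P_1,P_2$ project Bob's mode onto zero, one and at least two photons, and put $\rho_{ij}=P_i\rho P_j$. For $0<\theta\le1/2$, define the positive operators

$$\pi_j=\big(\sqrt\theta P_j+P_2/\sqrt\theta\big)\,\rho\,\big(\sqrt\theta P_j+P_2/\sqrt\theta\big),\qquad j=0,1 .$$

They absorb all coherence with the multiphoton sector:

$$\rho+(2/\theta-1)\rho_{22}=\pi_0+\pi_1+(1-\theta)(\rho_{00}+\rho_{11})+\rho_{01}+\rho_{10}.\tag{12}$$

Let $u(n)=n+\frac12-(1-\theta)^2(n+\kappa_1)$, with positive and negative parts $u_\pm\ge0$, and let $D=\mathrm{diag}\big(\sqrt{1-\theta},\sqrt{\lambda_1/(1-\theta)}\big)$. By Eq. (4), we can rewrite Eq. (12) as

$$\rho+\Delta=\sigma+\pi_0+\pi_1,\tag{13}$$

where

$$\sigma=D\,\omega_{1/2}(f)\,D+\frac{\lambda_1}{1-\theta}\,fu_-(\hat n)f^\dagger\otimes P_1,$$

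$$\Delta=(2/\theta-1)\rho_{22}+\frac{\lambda_1}{1-\theta}\,fu_+(\hat n)f^\dagger\otimes P_1 .$$

The operator $\sigma$ is extendible by (6).

Set $x=\mathrm{Tr}\,\Delta\hat n_B$. Then $\mathrm{Tr}\,\Delta\le x$, and (b) gives $|\phi(\Delta)|\le2xg(1)=4x$. Each $\pi_j$ has trace at most $1+x$, is supported on $\hat n_B\ge j$, and satisfies $\mathrm{Tr}\,\pi_j(\hat n_B-j)\le x$. Counting photons from $j$ in (b), we get

$$\phi(\pi_j)\le2(1+x)\,g\Big(\frac{x}{1+x}\Big)\le2g(x)+4x .$$

Applying (a) and (c) to Eq. (13) yields $\Gamma(\rho)\le7g(x)+12x$.

We now average over $z$. The function $g$ is concave, and Bob's average state is thermal with $\tau_1N+\nu$ photons. Since $\hat n_BP_2\le\hat n_B(\hat n_B-1)$, Eq. (10) gives

$$K^\otimes_\blacktriangleleft\le7g(\bar x)+12\bar x,\qquad\bar x=\frac4\theta(\tau_1N+\nu)^2+2\lambda_1\langle u_+\rangle_N .\tag{14}$$

Here $\langle\cdot\rangle_N$ is the thermal average, and $u(n)\le2\theta(n+1)+\frac12-\kappa_1$.

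For $\xi>1$, Eq. (11) lets us fix $N$ and $\delta>0$ such that $\kappa_1\ge\frac12+\delta$ for all small $\tau$. Then $u_+(n)$ vanishes unless $n+1>\delta/(2\theta)$. Take $\theta=c_0/\log(1/\tau)$ with $c_0$ a sufficiently small constant. The geometric tail gives $\langle u_+\rangle_N=O(\tau)$, so that $\bar x=O(\tau^2\log(1/\tau))$.

For $\xi=1$, Eq. (11) gives $\bar x=O(\tau^2N^2/\theta+\tau\theta N+\tau/N)$. The choice $N=\tau^{-1/5}$, $\theta=\tau^{2/5}$ makes this $O(\tau^{6/5})$. In both cases Eq. (14) completes the proof of Eq. (2).

It is useful to compare this with two-way CC. If $f$ projects onto $|0\rangle,|1\rangle$, then $\omega_\kappa(f)$ is a two-qubit operator with a nonpositive partial transpose for all $\kappa<1$, as in Ref. [7]. It is therefore two-way distillable [16], and Bob's filter produces it with probability $\Theta(\tau)$. Thus, for $1\le\xi<2$, the two-way capacity is linear in $\tau$ and exceeds $K^\otimes_\blacktriangleleft$ by an unbounded factor at high loss.

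Finally, a weaker converse survives when the inputs are entangled within blocks, as in dual-rail or time-bin encodings. *For fixed $d$ and fixed $\xi>2-1/d$, reverse protocols whose inputs are products over blocks of $d$ modes have rate $O(\tau^{3/2}\log(1/\tau))$.*

Let $|0\rangle$ now be the vacuum of Bob's block and $|i\rangle$ a photon in mode $i$. Equation (4) holds with $f=G^{-d/2}h\alpha^{\hat n/2}$, where $\hat n$ is the total photon number, and with

$$\omega^{(d)}_\kappa(f)=\sum_{i,j=0}^df\hat a_i^\dagger\hat a_jf^\dagger\otimes|i\rangle\langle j|+\kappa\,ff^\dagger\otimes P_1,\qquad\hat a_0:=1 .$$

For $\mathbf z=(z_2,\dots,z_d)$, put $f_{\mathbf z}=f(\,\cdot\otimes|\mathbf z\rangle)$. Define a filter by $R_{\mathbf z}|0\rangle=|0\rangle+\sum_{j\ge2}z_j^*|j\rangle$ and $R_{\mathbf z}|1\rangle=|1\rangle$. Antinormal ordering gives

$$\omega^{(d)}_1(f)-\tfrac12ff^\dagger\otimes|1\rangle\langle1|=\int R_{\mathbf z}\,\omega_{1/2}(f_{\mathbf z})\,R_{\mathbf z}^\dagger\,\frac{d^{2d-2}\mathbf z}{\pi^{d-1}},$$

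which is extendible by (6). Averaging over the choice of the distinguished mode shows that $\omega^{(d)}_\kappa(f)$ is extendible for $\kappa\ge1-1/(2d)$.

Apply the heterodyne step to every mode, with $N$ fixed so that $\kappa_1$ exceeds this value for small $\tau$. By Eq. (12), the decomposition (13) holds with

$$\sigma=(1-\theta)\rho_{00}+\rho_{01}+\rho_{10}+\frac{\rho_{11}}{1-\theta},\qquad\Delta=\Big(\frac2\theta-1\Big)\rho_{22}+\frac{\theta(2-\theta)}{1-\theta}\,\rho_{11}.$$

Here $\sigma$ is a filtered $\omega^{(d)}_{\kappa_1}(f)$, and so is extendible. Take $x=\mathrm{Tr}\,(\Delta+\pi_0+\pi_1)\hat n_B$. For $d$ modes, the bound in (b) holds with an extra factor $d$, so that $\Gamma(\rho)\le d\,[7g(x)+12x]$. The average of $x$ is $O(\theta\tau+\tau^2/\theta)$, and $\theta=\sqrt\tau$ proves the claim.

To conclude, one shot-noise unit is the exact limit for linear-rate reverse reconciliation over a thermal-loss channel with product inputs. Below it, the rates of Ref. [2] can be improved to a constant fraction of the pure-loss capacity at arbitrarily long distance. Above it, no single-mode source and no receiver can avoid an essentially quadratic decay. We have not estimated the constant in the linear regime, and our protocol needs quantum memories and collective operations. We have also not determined whether the threshold for linear scaling stays at one unit for inputs entangled across channel uses. For fixed blocks of $d$ modes, our results place it between $1$ and $2-1/d$. Our converse does not cover the unbounded blocks allowed in $K_\blacktriangleleft$.

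---

[1] F. Grosshans, N. J. Cerf, J. Wenger, R. Tualle-Brouri, and Ph. Grangier, Quantum Inf. Comput. **3**, 535 (2003).

[2] S. Pirandola, R. García-Patrón, S. L. Braunstein, and S. Lloyd, Phys. Rev. Lett. **102**, 050503 (2009).

[3] S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[4] R. García-Patrón and N. J. Cerf, Phys. Rev. Lett. **102**, 130501 (2009); C. Ottaviani *et al.*, Proc. SPIE **9996**, 999609 (2016); G. Wang *et al.*, Eur. Phys. J. D **73**, 17 (2019); G. Ortolano, S. Pirandola, and L. Banchi, arXiv:2512.15502.

[5] M. Ghalaii, C. Ottaviani, R. Kumar, S. Pirandola, and M. Razavi, arXiv:1808.01617.

[6] M. Lasota, R. Filip, and V. C. Usenko, Phys. Rev. A **95**, 062312 (2017).

[7] F. A. Mele, L. Lami, and V. Giovannetti, Nat. Photon. **19**, 329 (2025).

[8] T. Moroder, M. Curty, and N. Lütkenhaus, Phys. Rev. A **74**, 052301 (2006); M. Curty and T. Moroder, arXiv:quant-ph/0611151. The idea of splitting off an extendible part, used in Eq. (13), comes from the first of these papers.

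[9] L. Lami, S. Khatri, G. Adesso, and M. M. Wilde, Phys. Rev. Lett. **123**, 050501 (2019).

[10] F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti, and L. Lami, arXiv:2607.27449.

[11] R. G. Ahmed, S. Bhalerao, S. Lee, F. Leditzky, D. Leung, L. Schaeffer, and G. Smith, arXiv:2612.35474. The positivity statement is Theorem 5.

[12] S. Pirandola, arXiv:2612.25094.

[13] T. C. Ralph and A. P. Lund, arXiv:0809.0326.

[14] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[15] I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).

[16] M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. **78**, 574 (1997).

[17] G. Smith, J. A. Smolin, and A. Winter, IEEE Trans. Inf. Theory **54**, 4208 (2008); G. Smith, Phys. Rev. A **78**, 022306 (2008).
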